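# Data Aggregation With Short Sales Histories: How Much Can Be Guaranteed?

Claude

*Autonomous unpublished manuscript*

We study how much a retailer can be sure to gain from pooling data when the aggregation structure must be learned. We use the linear demand model of Cohen, Zhang, and Jiao, in which $n$ items fall into at most $k$ clusters and each feature acts at the item, cluster, or department level. We assume independent Gaussian features and noise, unrestricted coefficient values, and fixed numbers of features and of observations per item. Accuracy is measured by in-sample squared error. Let $r\ge1$ be the number of observations per item minus the number of item-level features. Suppose that $k$ is large, that $n\ge Ck\log k$, and that at least $r+2$ features act at the cluster level. We prove that the largest improvement per item over item-by-item least squares that any estimator can guarantee is
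$$\min\{(n/k^2)^{2/r},\ k^{-2/(r+1)}\}$$
times the noise variance, up to powers of $\log k$. With a known structure, the improvement is of constant order. With at least $r+3$ cluster-level features and $k^{1+\delta}\le n\le k^{(r+2)/(r+1)}\log k$, we find the order up to constant factors. The proof uses a Gagliardo–Nirenberg inequality that involves only the Fisher information of hyperplane marginals.

*Key words*: Retail analytics, data aggregation, clustering, minimax lower bounds, Fisher information

## 1. Introduction

Retailers often have to estimate demand for items that have been on sale for only a few weeks. A separate regression for such an item may have more coefficients than observations. It then reproduces the observed sales and removes none of the noise. The natural remedy is to pool data across items that respond to the features in the same way.

Cohen et al. (2022) formalize this remedy with a model in which each feature acts at the level of a stock-keeping unit (SKU), a cluster, or the whole department. Their data aggregation with clustering (DAC) algorithm estimates this structure. Their error comparisons (Propositions 3 and 4) concern an estimator that is told the structure, and they point out that learning it may reduce the benefit. One would like to extend these comparisons to a data-driven method, especially for new items. In this paper, we determine how far the in-sample comparison can be extended when the guarantee must hold for all coefficient values.

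### 1.1. Main Results and Contributions

We consider $n$ items with $m$ observations each, at most $k$ clusters, and Gaussian features and noise. There are $d_n$ SKU-level, $d_c$ cluster-level, and $d_s$ department-level features, and we set $r=m-d_n\ge1$. The *guaranteed gain* $G(n,k)$ is the largest reduction in expected in-sample squared error, relative to item-by-item least squares, that one estimator achieves for all coefficient values. It is measured per item and in units of the noise variance. Table 1 summarizes our results.

**Table 1** Order of $G(n,k)$ up to powers of $\log k$, for fixed $m,d_n,d_c,d_s$, large $k$, and $n\ge Ck\log k$.

| History | Catalog | $G(n,k)$ |
|---|---|---|
| $r\le d_c-2$ | $n\le k^{(r+2)/(r+1)}$ | $(n/k^2)^{2/r}$ |
| $r\le d_c-1$ | $n\ge k^{(r+2)/(r+1)}$ | $k^{-2/(r+1)}$ |
| $r=d_c$ and $d_s=0$ | all such $n$ | $k^{-1/r}$ |

The first two rows are our main result. They show that only a vanishing share of the known-structure gain can be guaranteed. Adding items helps until $n$ is about $k^{(r+2)/(r+1)}$, and further items are worth at most a logarithmic factor. With one spare observation per item, for example, the gain grows as $n^2/k^4$ and levels off at $1/k$. In part of the first row, we also remove the logarithmic gap (Theorem 1).

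Our impossibility results apply to every estimator, even one that is told the aggregation levels. The matching guarantees hold when both the levels and the clusters are unknown. They are existence results, and we do not provide an efficient algorithm.

### 1.2. Related Literature

Our work draws on three streams of research.

**Clustered regression:** Gao et al. (2020) and Belitser and Nurushev (2019) bound the total error of clustered multi-task regression by terms of order $kd_c+n\log k$. For fixed $m$ and large $k$, this exceeds the error $nm$ of the raw observations, so it does not reveal whether pooling helps. Duan and Wang (2023) recover the known-cluster rate when the clusters are well separated. Kong et al. (2020) study the recovery of mixed regressions from small batches. We impose no separation and estimate the difference between the minimax error and the item-by-item error. As in Chen et al. (2020), we use the fact that residuals at a trial coefficient form a Gaussian scale mixture.

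**Fisher information of Gaussian mixtures:** The link between risk reduction and Fisher information goes back to Brown (1971), and Bickel (1981) used it to compute a small minimax gain. The closest bounds are those of Barletta and Dytso (2026). They show that a $k$-component Gaussian location mixture has Fisher information at least of order $(\log k)/k^2$ on the line and $k^{-2/r}$ in dimension $r$. The latter order also follows from Stam (1959). These bounds apply to our model one design at a time. For $r<d_c$, we show that averaging over the design raises them to $1/k$ and $k^{-2/(r+1)}$, and that these exponents are optimal. Our first construction discretizes a smooth prior, a standard device in mixture approximation (see Ma et al. 2025).

**Projections of measures:** Random-coefficient regression is known to be a form of tomography (Beran et al. 1996). It is also classical that a random projection gains half a derivative for each dimension removed (see Peres and Schlag 2000). Lemma 2 is a Gaussian version of this principle, related to the weighted Radon transforms of Davison (1981). Proposition 3 goes in the opposite direction, from the projections to the density, and we know of no earlier statement of it.

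**Structure of the paper.** Section 2 presents the model. Section 3 bounds the gain of every estimator, and Section 4 shows that these bounds are attained. Section 5 considers longer histories, and Section 6 concludes. All proofs are in the Appendix.

## 2. Model

Item $i\in\{1,\dots,n\}$ has the sales vector
$$Y_i=X_i\beta_i+\epsilon_i\in\mathbb R^m,$$
where $X_i$ is an $m\times d$ feature matrix and $d=d_s+d_c+d_n$. All entries of the $X_i$ and $\epsilon_i$ are independent standard normal variables. In particular, the noise variance is known and normalized to one. We assume throughout that $r=m-d_n\ge1$.

A coefficient matrix $\beta$ belongs to $\mathcal B(n,k)$ if the features can be split into sets $D_s,D_c,D_n$ of sizes $d_s,d_c,d_n$, and the items into at most $k$ clusters, with two properties. The coefficients in $D_s$ are common to all items, and those in $D_c$ are common within each cluster. Clusters may contain a single item. The estimator knows $k,d_s,d_c,d_n$, but neither partition.

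The *risk* of fitted values $\hat Y_1,\dots,\hat Y_n$ is $\mathbb E_\beta\sum_i|\hat Y_i-X_i\beta_i|^2$, where the expectation is over the features and the noise. This is the expected value of the error in Proposition 3 of Cohen et al. (2022). The decentralized (item-by-item) least-squares fit has risk $n\min\{m,d\}$. We therefore define
$$G(n,k)=\min\{m,d\}-\frac1n\inf_{\hat Y}\sup_{\beta\in\mathcal B(n,k)}\mathbb E_\beta\sum_{i=1}^n|\hat Y_i-X_i\beta_i|^2 .$$
An upper bound on $G$ is thus a lower bound on the minimax risk. We have $0\le G\le m$. The total gain $nG(n,k)$ is nondecreasing in $n$, because additional items can be fitted separately.

If the structure is known, least squares has risk at most $nd_n+kd_c+d_s$. For $m\le d$, it then gains at least $r-(kd_c+d_s)/n$ per item. Hence, when $n$ is much larger than $k$, the ratio $G/r$ is essentially the share of this benchmark that can be guaranteed.

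Throughout, $c$ and $C$ denote positive constants that depend only on $m$ and $d$ and may change from line to line. All bounds on $G$ assume that $k$ exceeds such a constant. In statements that involve $\delta$, the constants may also depend on $\delta$.

It is convenient to remove the SKU-level features. Given $D_n$, let $Q_i$ be an $r\times m$ matrix, determined by the $D_n$ columns of $X_i$, whose rows are orthonormal and orthogonal to those columns. Multiplying by $Q_i$ gives the *reduced model*
$$y_i=A_i\theta_i+\xi_i\in\mathbb R^r,\qquad W_i:=(A_i,y_i). \tag{1}$$
Here $\theta_i\in\mathbb R^p$ collects the remaining coefficients, omitting any that are fixed at zero. The $r\times p$ matrices $A_i$ and the vectors $\xi_i=Q_i\epsilon_i$ again have independent standard normal entries.

For a random vector $\xi$ and an observation $Z$, define
$$\Gamma(\xi\mid Z)=\mathbb E\big|\mathbb E[\xi\mid Z]\big|^2=\max_v\ \mathbb E\big[2v(Z)\cdot\xi-|v(Z)|^2\big].$$
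This is the part of the noise variance that $Z$ explains. It can only increase when more is observed.

**LEMMA 1.** *(a) $G(n,k)+(m-d)_+$ is the infimum of $\frac1n\sum_i\Gamma(\epsilon_i\mid\text{all data})$ over finitely supported priors on $\mathcal B(n,k)$ under which the items are exchangeable.*

*(b) Let $p\le d_c$. For any prior under which $\theta_1,\dots,\theta_n\in\mathbb R^p$ take at most $k$ values, model (1) satisfies*
$$G(n,k)+(m-d)_+\le\frac1n\sum_{i=1}^n\Gamma(\xi_i\mid W_1,\dots,W_n).$$

We write $\varphi$ for the standard normal density and $J(f)=\int|\nabla f|^2/f$ for Fisher information. If $\theta\sim\nu$ and $F_A$ is the density of $y=A\theta+\xi$ given $A$, then $\mathbb E[\xi\mid A,y]=-\nabla\log F_A(y)$. Consequently,
$$\Gamma(\xi\mid A,y)=\mathbb E_AJ(F_A)=:\mathcal J(\nu).$$

## 3. Limits of Data Aggregation

In this section, we construct two families of catalogs on which every estimator gains little. In the first, the cluster centers are of little use even if they are disclosed.

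**PROPOSITION 1.** *If $d_c\ge r+1$, then for every $n$,*
$$G(n,k)\le C\,k^{-2/(r+1)}\log^4k .$$

The centers lie on a fine grid in a subspace of dimension $r+1$. Each item observes an $r$-dimensional image of the grid, and the noise makes this image look like a smooth, widely spread distribution. A grid of dimension $r$ could be spread more widely. However, too many items would then have a nearly singular design on that subspace, and their noise could be partly removed.

Assumption 1 of Cohen et al. (2022) requires distinct coefficient values and at least two items per cluster. Under that assumption, Proposition 1 holds with an additional term $2km/n$ (see Appendix B.2).

In the second family, the centers are random, and the catalog is too small to locate them.

**PROPOSITION 2.** *(a) If $d_c\ge r+2$ and $n\ge k$, then $G(n,k)\le C\,(n/k^2)^{2/r}\log^{12}k$.*

*(b) If $d_c\ge r+3$, $\delta>0$, and $k^{1+\delta}\le n\le k^{7/4}$, then*
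$$G(n,k)\le C\Big(\frac{n}{k^2\log k}\Big)^{2/r}.$$

To see the idea, spread the centers over a region of radius $R$. The data carry information of order $nR^r/k^2$ about one center. When this quantity is small, the posterior of the center is close to its prior. Closeness alone does not suffice, because the gain depends on the derivative of the predictive density, and we need the gain to be as small as $R^{-2}$. The next lemma shows that two unobserved dimensions supply this derivative.

**LEMMA 2.** *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{r+2}$, and let $V$ be a uniformly random $r$-dimensional subspace. Let $P_V$ denote conditional expectation under $\gamma$ given the projection onto $V$. For every $h\in L^2(\gamma)$,*
$$\mathbb E_V\|\nabla P_Vh\|_{L^2(\gamma)}^2\le4r\,\|h\|_{L^2(\gamma)}^2 .$$

## 4. Tightness of the Limits

We next show that no other family of catalogs is substantially harder. The main tool states that a density cannot be concentrated if its hyperplane marginals have small Fisher information on average.

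**PROPOSITION 3.** *Let $f$ be a positive Schwartz probability density on $\mathbb R^{r+1}$, and let $f_H$ be its marginal on a uniformly random hyperplane $H$ through the origin. Then, with $C$ depending only on $r$,*
$$\int f^{1+2/(r+1)}\le C\,\mathbb E_HJ(f_H).$$

With $J(f)$ on the right, this is the classical Gagliardo–Nirenberg inequality for $\sqrt f$. Since $J(f_H)\le J(f)$, Proposition 3 strengthens that inequality, apart from the constant. We use it in the following form, where $B(x,\rho)$ is a closed ball.

**LEMMA 3.** *Let $p\ge r+1$, and let $\nu$ be a finitely supported distribution on $\mathbb R^p$. For every $\rho\ge1$,*
$$\int\nu(B(x,\rho))^{2/(r+1)}\,d\nu(x)\le C\rho^2\mathcal J(\nu).$$
*In particular, $\mathcal J(\nu)\ge ck^{-2/(r+1)}$ if $\nu$ has at most $k$ atoms.*

The last statement covers known centers. When the centers are unknown, the relevant distribution is the predictive law of a new item's coefficients, which can have arbitrarily many atoms. We show that this law inherits enough concentration from the true clusters.

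**PROPOSITION 4.** *If $m<d$ and $n\ge Ck\log k$, then*
$$G(n,k)\ge c\,\min\Big\{\Big(\frac n{k^2\log k}\Big)^{2/r},\ k^{-2/(r+1)}\Big\}.$$

Propositions 1, 2, and 4 together give our main result.

**THEOREM 1.** *Let $d_c\ge r+2$ and $n\ge Ck\log k$, and set $\Psi=\min\{(n/k^2)^{2/r},k^{-2/(r+1)}\}$. Then*
$$c\,\Psi\,(\log k)^{-2/r}\le G(n,k)\le C\,\Psi\log^{12}k .$$
*If, in addition, $d_c\ge r+3$ and $k^{1+\delta}\le n\le k^{(r+2)/(r+1)}\log k$ for a fixed $\delta>0$, then*
$$c\Big(\frac n{k^2\log k}\Big)^{2/r}\le G(n,k)\le C\Big(\frac n{k^2\log k}\Big)^{2/r}.$$

The exponents depend only on $r$. Within the range of the theorem, each SKU-level feature costs one observation, whereas further cluster-level or department-level features affect at most logarithmic factors. The same is true of knowing the aggregation levels, since our impossibility proofs fix them.

## 5. The Role of the History Length

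So far, the decentralized coefficients were not identified. We now include histories of length $m\ge d$. To isolate the value of clustering, we exclude department-level features.

**PROPOSITION 5.** *Let $d_s=0$ and $d_c\ge1$.*

*(a) If $m=d$ and $n\ge Ck\log k$, then $c\,k^{-1/d_c}/\log k\le G(n,k)\le C\,k^{-1/d_c}\log^{3/2}k$.*

*(b) If $m\ne d$, then $G(n,k)\le C\,k^{-2/d_c}\log^4k$ for every $n$.*

The guaranteed gain is therefore not monotone in the history length. For large $k$, it peaks when each item has exactly as many observations as features. The reason is that square designs are nearly singular more often than rectangular ones. Even at this peak, the gain vanishes as $k$ grows.

## 6. Conclusion

In the Gaussian linear model, a known aggregation structure removes a constant amount of in-sample error per item. When the structure is unknown and histories are short, the amount that can be guaranteed decays as a power of the number of clusters. Theorem 1 identifies this power and the catalog size at which it stops improving. Any stronger guarantee, for a variant of DAC or for any other method, requires further assumptions on the coefficients or the clusters. These are worst-case statements, and they are compatible with large gains on particular datasets.

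Three questions remain open. We have not determined the logarithmic factors outside the second part of Theorem 1. When $d_c=r+1$, our exponents match only for $n\ge k^{(r+2)/(r+1)}$. Finally, we do not know whether a polynomial-time estimator attains Proposition 4.

## Appendix A: Two Auxiliary Results

**LEMMA 4.** *If $\xi\sim N(0,I_q)$ and $\mathbb P(Z\ne Z')\le\tau$, then $\Gamma(\xi\mid Z)\le\Gamma(\xi\mid Z')+9q\sqrt\tau$.*

*Proof.* Let $v(Z)=\mathbb E[\xi\mid Z]$ and $v_M=v\mathbf 1\{|v|\le M\}$. Since $\mathbb E|v|^4\le\mathbb E|\xi|^4\le3q^2$,
$$\mathbb E\big[2v_M(Z)\cdot\xi-|v_M(Z)|^2\big]\ge\Gamma(\xi\mid Z)-3q^2/M^2 .$$
Replacing $Z$ by $Z'$ lowers the integrand by at most $2(|\xi|^2+M^2)\mathbf 1\{Z\ne Z'\}$. This has mean at most $2q\sqrt{3\tau}+2M^2\tau$. Take $M^2=q/\sqrt\tau$. □

The second result is an offset symmetrization bound in the style of Liang et al. (2015). Let $\mathcal S$ be a countable family that contains the empty set and otherwise consists of sets
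$$S_{x,t}=\{(A,y):|y-Ax|\le t\}.$$

**LEMMA 5.** *Let $N\ge2$, and suppose that the joint law of $(W_i,W_i')_{i\le N}$ is unchanged by swapping the members of any pair. For $0<\tau\le1$,*
$$\mathbb E\sup_{S\in\mathcal S}\sum_{i=1}^N\big[\mathbf 1_S(W_i)-(1+\tau)\mathbf 1_S(W_i')\big]\le C\tau^{-1}\log N .$$

*Proof.* The functions $|y-Ax|^2-t^2$ of $(A,y)$ lie in a vector space of bounded dimension. Hence $\mathcal S$ has bounded VC dimension and picks out at most $N^C$ subsets of any $2N$ points (van der Vaart and Wellner 1996, Section 2.6).

Fix the points, and swap each pair independently with probability $1/2$. A pair with zero or two members in $S$ contributes at most zero. Any other pair contributes $1$ or $-(1+\tau)$ with equal probability. For $s=\tau/4$,
$$\tfrac12\big(e^s+e^{-s(1+\tau)}\big)=e^{-s\tau/2}\cosh\big(s(1+\tau/2)\big)\le e^{-s\tau/2+9s^2/8}\le1 .$$
Thus the supremum has moment generating function at most $N^C$ at $s$. Jensen's inequality completes the proof. □

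## Appendix B: Proofs of Statements

### B.1. Proof of Lemma 1

**Part (a).** Write $\hat Y_i=Y_i-v_i$. The risk is $\sum_i\mathbb E|\epsilon_i-v_i|^2$, so the Bayes risk of a prior is $nm-\sum_i\Gamma(\epsilon_i\mid\text{all data})$. The minimax risk is at least this large.

Conversely, let $\rho$ exceed the supremum of the Bayes risks of finitely supported priors. Let $\mathbb P_0$ be the law of the data at $\beta=0$. For each $\beta$, the estimators $v\in L^2(\mathbb P_0)$ with risk at most $\rho$ at $\beta$ form a convex set. This set is closed by Fatou's lemma, because the laws of the data are mutually absolutely continuous. For $\beta=0$, it is also bounded and hence weakly compact. Any finitely many of these sets intersect, by the minimax theorem for finite parameter sets. Thus all of them intersect, and the minimax risk is at most $\rho$.

Finally, the Bayes risk is concave in the prior and invariant under permutations of the items. Symmetrizing a prior therefore cannot lower it.

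**Part (b).** Fix the aggregation levels. Place $\theta_i$ in $p$ cluster-level coordinates, and set the other coefficients outside $D_n$ to zero. Draw the SKU-level coefficients independently from $N(0,T^2)$.

Given $(X,\theta,\epsilon)$, the component of $Y_i$ in the span of the $D_n$ columns is a fixed shift of a centered Gaussian vector. The covariance of this vector is $T^2$ times a matrix that is nonsingular on that span. As $T\to\infty$, the shift has a vanishing effect in total variation. We can therefore couple the data, with probability tending to one, to data in which these shifts are deleted. Given the latter data, the conditional mean of $\epsilon_i$ is $Q_i^{\top}\mathbb E[\xi_i\mid W_1,\dots,W_n]$. The claim follows from Lemma 4 and the formula for the Bayes risk. □

### B.2. Proof of Proposition 1

For $R\ge2$, let $\Sigma_A=I_r+R^2AA^\top$, and let $f_A$ be the $N(0,\Sigma_A)$ density. This is the density of $y$ given $A$ when $\theta\sim N(0,R^2I_p)$, and $J(f_A)=\operatorname{tr}\Sigma_A^{-1}$.

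Suppose first that $r\le p$. The number $1/(\Sigma_A^{-1})_{jj}$ is the squared distance from row $j$ of $[I_r,RA]$ to the span of the other rows. It is at least $1+R^2$ times the corresponding squared distance for $A$, which has law $\chi^2_{p-r+1}$. If $r>p$, we use $\operatorname{tr}\Sigma_A^{-1}=r-p+\operatorname{tr}(I_p+R^2A^\top A)^{-1}$ and transpose. In both cases,
$$\mathbb E\operatorname{tr}\Sigma_A^{-1}-(r-p)_+\le r\,\mathbb E\frac1{1+R^2\chi^2_{|p-r|+1}}\le\begin{cases}C/R,&p=r,\\ C(\log R)/R^2,&|p-r|=1,\\ C/R^2,&|p-r|\ge2.\end{cases}\tag{2}$$

Fix $1\le p\le d_c$. Let $h=c_1/\log k$ and $R=c_2k^{1/p}(\log k)^{-3/2}$, where $c_1$ and then $c_2$ are chosen small. Let $\nu_0$ be the distribution on $h\mathbb Z^p$ with weights proportional to $e^{-|x|^2/2R^2}$.

Outside an event of probability $k^{-2}$, we have $\|A\|^2\le C\log k$. For such $A$, the posterior of $\theta$ under the prior $N(0,R^2I_p)$ is Gaussian with covariance and mean
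$$\Omega=(R^{-2}I+A^\top A)^{-1}\succeq I/(C\log k),\qquad \bar\theta(y)=R^2A^\top\Sigma_A^{-1}y .$$
The map $\bar\theta$ is $R$-Lipschitz. Summing this posterior density over the grid by the Poisson summation formula shows that the density $F_A$ of $y$ under $\nu_0$ is proportional to $f_A(1+e_A)$, where
$$e_A(y)=\sum_{\omega\in(2\pi/h)\mathbb Z^p\setminus\{0\}}\exp\big(\mathrm i\,\omega\cdot\bar\theta(y)-\omega^\top\Omega\,\omega/2\big).$$
For small $c_1$,
$$|e_A|+|\nabla e_A|\le\sum_{\omega\ne0}(1+R|\omega|)\,e^{-|\omega|^2/(C\log k)}\le k^{-2}.$$
It follows that $J(F_A)\le\operatorname{tr}\Sigma_A^{-1}+Ck^{-2}$. For the remaining $A$, we use $J(F_A)\le r$.

Let $\nu$ be $\nu_0$ conditioned on $\|x\|_\infty\le4R\sqrt{\log k}$. This removes mass at most $Ck^{-4}$ and, for small $c_2$, leaves at most $k$ atoms. Draw the $\theta_i$ independently from $\nu$. Lemmas 1(b) and 4 give
$$G(n,k)+(m-d)_+\le\mathcal J(\nu)\le\mathbb E\operatorname{tr}\Sigma_A^{-1}+Ck^{-2}.\tag{3}$$
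Taking $p=r+1$ in (2) and (3) proves the proposition.

To obtain at least two items in each of exactly $k$ clusters, extend the atoms to a list of $k$ centers and assign two items to each deterministically. These items add at most $2km$ to the total gain. Ties among coefficients can be excluded without lowering the worst-case risk, since the risk is lower semicontinuous in $\beta$ by Fatou's lemma. □

### B.3. Proof of Lemma 2

Write $x=y+z$ with $y\in V$ and $z\in V^\perp$. Since $V^\perp$ has dimension two, $e^{|z|^2/4}$ has Gaussian mean $2$. The Cauchy–Schwarz inequality in $z$ gives
$$\int|y|^2(P_Vh)^2\,d\gamma\le2\int|x|^2h(x)^2e^{-|z|^2/4}\,d\gamma(x).$$
For fixed $x$, the ratio $|z|^2/|x|^2$ has the $\mathrm{Beta}(1,r/2)$ law, whose distribution function at $t$ is at most $rt$. Hence $\mathbb E_Ve^{-|z|^2/4}\le4r/|x|^2$, and
$$\mathbb E_V\int|y|^2(P_Vh)^2\,d\gamma\le8r\|h\|^2 .$$

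Suppose that $h$ lies in the span of the Hermite polynomials of total degree $N$. Then so does $u=P_Vh$, and the Hermite recurrences give
$$\|\nabla u\|^2=N\|u\|^2,\qquad\int|y|^2u^2\,d\gamma=(2N+r)\|u\|^2 .$$
Thus $\mathbb E_V\|\nabla P_Vh\|^2\le4r\|h\|^2$. Different degrees are orthogonal on both sides, so summing over $N$ proves the lemma. □

### B.4. Proof of Proposition 2

Take $p=r+2$ for part (a) and $p=r+3$ for part (b). We keep the notation $\Sigma_A$ and $f_A$. In Steps 1–4, we assume that
$$k\le n\le k^2,\qquad\frac1{\log k}\le a\le\frac12,\qquad R\ge2,\qquad R^r\le\frac{a^{p/2}k^{1-10a}}{(\log k)^{r+1}} .\tag{4}$$
The parameters $a$ and $R$ are chosen in Step 5.

**Step 1: The prior.** Define
$$\pi=N(0,R^2I_p),\qquad\pi_0=N(0,(R^2/a)I_p),\qquad w(x)=e^{-(1-a)|x|^2/2R^2},\qquad\lambda=\frac{2n}{ka^{p/2}} .$$
Then $w\,d\pi_0=a^{p/2}d\pi$. Draw centers $x_1,\dots,x_k$ independently from $\pi_0$. Give center $j$ a Poisson number of items with mean $\lambda w(x_j)$, and list the items in random order. The factor $w$ keeps outlying clusters small, which prevents them from standing out.

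The total number $N$ of items has mean $2n$ and variance at most $2n+4n^2/(ka^{p/2})$. Hence $\mathbb P(N\ge n)\ge1/2$. Let $v_i$ be the conditional mean of $\xi_i$ given the data. Applying Lemma 1(b) conditionally on $N$, and using the monotonicity of the total gain, we obtain
$$\frac n2\,G(n,k)\le\mathbb E\sum_{i\le N}\big(2v_i\cdot\xi_i-|v_i|^2\big).$$

By exchangeability, $v_i$ is a fixed function of $W_i$ and the unordered set of the other observations. We now use the Mecke formula (Last and Penrose 2017, Chapter 4). For a Poisson process $\Pi$ with finite intensity measure $\Lambda$, it states that $\mathbb E\sum_{z\in\Pi}H(z,\Pi\setminus\{z\})=\int\mathbb EH(z,\Pi)\,d\Lambda(z)$. We apply it given the centers and use their symmetry. The weight $w(x_1)$ changes the law of $x_1$ from $\pi_0$ to $\pi$, and $k\lambda a^{p/2}=2n$. Therefore,
$$G(n,k)\le4\,\Gamma(\xi\mid A,y,\mathcal D).\tag{5}$$

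In (5) and below, $x_1\sim\pi$, the other centers have law $\pi_0$, and $y=Ax_1+\xi$ with fresh $A$ and $\xi$. Given the centers, $\mathcal D$ is an independent Poisson process of observations with intensity $\sum_js_{x_j}$, where
$$s_x(A,y)=\lambda w(x)\varphi(y-Ax).$$
Intensities, and integrals of intensities, are taken with respect to $\mathbb P(dA)\,dy$.

**Step 2: Replacing the other clusters by a smooth background.** Let $q=\sum_{j\ge2}s_{x_j}$ and $q_0=nf_A/2$. Then $\mathbb Eq=2n(1-1/k)f_A\ge2q_0$. Put $z=y^\top\Sigma_A^{-1}y$. Maximizing over $x$ gives
$$s_x(A,y)\le\lambda(2\pi)^{-r/2}e^{-(1-a)z/2}=\lambda f_A(y)(\det\Sigma_A)^{1/2}e^{az/2}.$$
For each fixed $(A,y)$, the multiplicative Chernoff bound yields
$$\mathbb P(q<q_0)\le\exp\Big(-\tfrac18(k-1)a^{p/2}(\det\Sigma_A)^{-1/2}e^{-az/2}\Big).$$
When $y\sim f_A$, we have $z\le20\log k$ and $(\det\Sigma_A)^{1/2}\le CR^r(\log k)^{r/2}$, except with probability $Ck^{-8}$. When both bounds hold, (4) makes the right side at most $k^{-8}$.

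The set $E=\{q<q_0\}$ is independent of $x_1$. Since $\lambda\le k^2$ and $w\le1$, cluster 1 places a point of $\mathcal D$ in $E$ with probability at most $Ck^{-6}$.

Let $\mathcal D_0$ consist of the points of cluster 1 and an independent Poisson process with intensity $q_0$. Delete its points in $E$, and add a Poisson process with intensity $q\mathbf 1_E+(q-q_0)\mathbf 1_{E^c}$. This operation uses only randomness independent of $(A,y,\xi,\mathcal D_0)$. It produces a background of intensity $q$, so its output can be coupled to equal $\mathcal D$ unless cluster 1 meets $E$. Lemma 4 gives
$$\Gamma(\xi\mid A,y,\mathcal D)\le\Gamma(\xi\mid A,y,\mathcal D_0)+Ck^{-3}.\tag{6}$$

**Step 3: The likelihood of one center.** Let $\mathbb Q$ be the law of a Poisson process with intensity $q_0$. Given $x_1=x$, the law of $\mathcal D_0$ has density
$$L(x)=e^{-\int s_x}\prod_{\text{points}}(1+s_x/q_0)$$
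with respect to $\mathbb Q$. Set $\kappa(x,x')=\int s_xs_{x'}/q_0$. For $b>0$ and $t\ge0$, we have $(1+t)^{-b}\le1-bt+b(b+1)t^2/2$. The Poisson exponential formula therefore gives
$$\mathbb E_{\mathbb Q}L(x)L(x')=e^{\kappa(x,x')},\qquad\mathbb E_{\mathbb Q}L(x)^{-b}\le e^{b(b+1)\kappa(x,x)/2}.\tag{7}$$

With $\bar y=A(x+x')/2$, Gaussian integration shows that
$$\int\frac{\varphi(y-Ax)\varphi(y-Ax')}{f_A(y)}\,dy=\Big(\frac{\det\Sigma_A}{\det(2I-\Sigma_A^{-1})}\Big)^{1/2}\exp\Big(-\frac{|A(x-x')|^2}4+\frac12\bar y^\top\big(\Sigma_A-\tfrac12I\big)^{-1}\bar y\Big).$$
Since $\Sigma_A-\frac12I\succeq R^2AA^\top$, the second term in the exponent is at most $(|x|^2+|x'|^2)/4R^2$. It is absorbed by $w(x)w(x')$ because $a\le1/2$. The prefactor is at most $R^r(1+\|A\|)^r$. Rotating $x-x'$ onto the first axis and integrating over the first column of $A$ gives
$$\mathbb E\big[(1+\|A\|)^re^{-|A(x-x')|^2/4}\big]\le C(1+|x-x'|)^{-r}.$$
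Hence, for a constant $C_1$,
$$0\le\kappa(x,x')\le\frac\eta{(1+|x-x'|)^r},\qquad\text{where }\eta:=\frac{C_1nR^r}{k^2a^p}.\tag{8}$$

**Step 4: The predictive density.** Given $A$, the pair $(y,\mathcal D_0)$ has density $f_A(y)u(y)$ with respect to $dy\times\mathbb Q$, where
$$u(y)=\int L(x)\,\frac{\varphi(y-Ax)}{f_A(y)}\,d\pi(x).$$
Thus $\mathbb E[\xi\mid A,y,\mathcal D_0]=-\nabla\log f_A-\nabla u/u$.

Fix $b>0$, and let $t=e^{-b\eta/2}R^{-4/(b+1)}$. By Jensen's inequality and (7),
$$\mathbb P(u<t)\le t^{b+1}\,\mathbb E_A\mathbb E_{\mathbb Q}\int u^{-b}f_A\le t^{b+1}e^{b(b+1)\eta/2}=R^{-4}.$$
The event $\{u<t\}$ therefore contributes at most $\mathbb E[|\xi|^2\mathbf 1\{u<t\}]\le CR^{-2}$ to $\Gamma$. Using (2) on its complement, we obtain
$$\Gamma(\xi\mid A,y,\mathcal D_0)\le CR^{-2}+\frac2t\,\mathbb E_A\mathbb E_{\mathbb Q}\int|\nabla u|^2f_A .\tag{9}$$

Let $h(x)=L(Rx)-1$, and let $V$ be the row space of $A$. This subspace is uniform and independent of $\Sigma_A$. Use singular coordinates for $A$, and standardize $y$. The function $u-1$ is then obtained from $P_Vh$ by multiplying each Hermite coefficient by a product of correlations, which lies in $[0,1]$. Consequently,
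$$\int|\nabla u|^2f_A\le\|\Sigma_A^{-1}\|\,\|\nabla P_Vh\|^2_{L^2(\gamma)} .$$

Generate $V$ inside a uniformly random subspace $V'$ of dimension $r+2$, and apply Lemma 2 to $P_{V'}h$. By (7),
$$\mathbb E_{V'}\mathbb E_{\mathbb Q}\|P_{V'}h\|^2=\mathbb E\big[e^{\kappa(x,x')}-1\big]=:M.$$
Here $x,x'\sim\pi$ share their projection onto $V'$ and have independent components orthogonal to it. Combining (2), (5), (6), and (9), and noting that $R\le k$, we get
$$G(n,k)\le CR^{-2}(1+M/t).\tag{10}$$

**Step 5: Choice of parameters.** For part (a), take
$$a=\frac1{\log k},\qquad R^r=\frac{k^2}{n(\log k)^{2r+4}},\qquad b=\log k .$$
If $R<2$, then $G\le CR^{-2}$ holds trivially. Otherwise, (4) holds and $\eta\le1/\log k$. It follows that $M\le e$ and $t\ge e^{-5}$, so (10) gives $G\le CR^{-2}$. Since $2(2r+4)/r\le12$, part (a) follows.

For part (b), take
$$a=\frac\delta{20},\qquad R^r=\frac{c_3k^2\log k}n,\qquad b=15 .$$
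For large $k$, (4) holds and $\log R\ge(\log k)/4r$. We can therefore choose $c_3$ so that $\eta\le(\log R)/20$. Now $V'$ has codimension one, so $|x-x'|$ is distributed as $\sqrt2R\,|N(0,1)|$. By (8),
$$M\le\eta e^\eta\,\mathbb E(1+|x-x'|)^{-1}\le C\eta e^\eta(\log R)/R .$$
Hence $M/t\le C\eta e^{17\eta/2}R^{-3/4}\log R\le C$, and (10) proves part (b). □

### B.5. Proof of Proposition 3

**Case $r=1$.** A density $g$ on the line satisfies $\|g\|_\infty\le\frac12\int|g'|\le\frac12J(g)^{1/2}$. Moreover, $\|g\|_2^2\le\|g\|_\infty$ and $\|g'\|_2^2\le\|g\|_\infty J(g)$. Hence $\|g\|_2\|g'\|_2\le J(g)/2$.

Let $f_\vartheta$ be the marginal of $f$ on the line at angle $\vartheta$. Its Fourier transform is the restriction of $\hat f$ to that line. Plancherel's identity in polar coordinates and the Cauchy–Schwarz inequality give
$$\int f^2=\frac1{4\pi^2}\int_0^\pi\!\!\int_{\mathbb R}|\hat f_\vartheta(t)|^2|t|\,dt\,d\vartheta\le\frac1{2\pi}\int_0^\pi\|f_\vartheta\|_2\|f_\vartheta'\|_2\,d\vartheta\le\frac14\,\mathbb E_\vartheta J(f_\vartheta).\tag{11}$$

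**Case $r\ge2$.** Choose a uniform subspace $V$ of dimension $r-1$, and then a uniform line $\ell$ in the plane $V^\perp$. The hyperplane $H=V\oplus\ell$ is uniform. For $Z\sim f$, factor
$$f(Z)=f_V(Z_V)\,f(Z_{V^\perp}\mid Z_V).$$

Apply (11) to each conditional density on $V^\perp$, and average over $Z_V$ and $V$. This gives
$$\mathbb Ef(Z_{V^\perp}\mid Z_V)\le\frac14\,\mathbb E\int\frac{(\partial_\ell f_H)^2}{f_H}\le\frac14\,\mathbb E_HJ(f_H).$$

In dimension $q\ge1$, the Gagliardo–Nirenberg inequality states that $\int|\psi|^{2+4/q}\le C_q\|\nabla\psi\|_2^2\|\psi\|_2^{4/q}$ (Nirenberg 1959). Taking $\psi=\sqrt{f_V}$ and using $J(f_V)\le J(f_H)$ gives
$$\mathbb Ef_V(Z_V)^{2/(r-1)}\le C\,\mathbb E_HJ(f_H).$$

Finally, by Hölder's inequality,
$$\mathbb Ef(Z)^{\frac2{r+1}}\le\Big(\mathbb Ef_V(Z_V)^{\frac2{r-1}}\Big)^{\frac{r-1}{r+1}}\Big(\mathbb Ef(Z_{V^\perp}\mid Z_V)\Big)^{\frac2{r+1}}\le C\,\mathbb E_HJ(f_H).\qquad\square$$

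### B.6. Proof of Lemma 3

Let $\alpha=2/(r+1)$ and $\theta\sim\nu$. Let $O_1$ be a uniform $(r+1)\times p$ matrix with orthonormal rows. Given $O_1$, let $f$ be the density of $Z=O_1\theta+\rho\zeta$, where $\zeta$ is standard normal. On the event $|\zeta|\le1$, we have $f(Z)\ge c\rho^{-(r+1)}\nu(B(\theta,\rho))$. Proposition 3 therefore gives
$$\mathbb E\,\nu(B(\theta,\rho))^\alpha\le C\rho^2\,\mathbb E_OJ(O\theta+\rho\xi).$$
Here $O$ is a uniform $r\times p$ matrix with orthonormal rows, and $J$ of a random vector means $J$ of its density.

Write $A=TO$, where $T=(AA^\top)^{1/2}$ is independent of $O$. With probability at least $c$, we have $I\preceq T\preceq2I$. On this event, $O\theta+\rho\xi$ has the law of $T^{-1}(A\theta+\xi)$ plus independent Gaussian noise. Adding independent noise lowers Fisher information, so $J(O\theta+\rho\xi)\le4J(A\theta+\xi)$. Averaging proves the first claim.

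The second claim follows with $\rho=1$, because $\sum_x\nu(\{x\})^{1+\alpha}\ge k^{-\alpha}$. □

### B.7. Proof of Proposition 4

By Lemma 1(a), it suffices to bound the gain under an arbitrary finitely supported exchangeable prior. Steps 1 and 2 use only $m\le d$.

**Step 1: The predictive law.** There are at most $2^d$ choices of $D_n$. For one of them, with probability at least $2^{-d}$, the vectors $\theta_i=(\beta_{i,l})_{l\notin D_n}$ take at most $k$ values. Form model (1) with this choice and $p=d-d_n$. Equation (1) holds whether or not the choice is correct.

Let $N=\lfloor n/2\rfloor\ge4k$ and $\theta_*=\theta_{N+1}$. Let $\mu$ be the empirical distribution of $\theta_1,\dots,\theta_N$. Let $\nu$ be the conditional law of $\theta_*$ given $W_1,\dots,W_N$. Set
$$g:=\mathbb E\,\mathcal J(\nu)=\Gamma(\xi_{N+1}\mid W_1,\dots,W_{N+1}).$$
By exchangeability, $g$ is at most the gain per item under the prior, so it suffices to bound $g$ from below.

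If $N+1$ vectors take at most $k$ values, then at least half of them belong to groups of equal vectors of size at least $(N+1)/2k$. Exchangeability gives
$$\mathbb P\big(\mu(\{\theta_*\})\ge1/4k\big)\ge2^{-d-1}.\tag{12}$$

**Step 2: Comparing $\mu$ with $\nu$.** Let $P_\mu$ and $P_\nu$ be the laws of $(A,A\theta+\xi)$ when $\theta\sim\mu$ and $\theta\sim\nu$. Let $P_N$ be the empirical law of $W_1,\dots,W_N$. In the family $\mathcal S$, let $x$ range over the finitely many possible values of $\theta_*$, and let $t$ be rational.

We apply Lemma 5 with two choices of $W_i'$. The first is $W_i'=W_{N+i}$. The empirical law of these points has conditional mean $P_\nu$ given $W_1,\dots,W_N$. The second is a fresh observation of item $i$. The conditional mean of the empirical law is then $P_\mu$, given also the coefficients.

We use both orders of each pair and apply Jensen's inequality. This yields a random $\Delta\ge0$ with $\mathbb E\Delta\le C(\log n)/(\tau n)$ such that, on all of $\mathcal S$,
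$$P_N\le(1+\tau)P+\Delta\quad\text{and}\quad P\le(1+\tau)P_N+\Delta\qquad\text{for }P\in\{P_\mu,P_\nu\}.$$
Consequently,
$$|P_\mu(S_{x,t})-P_\nu(S_{x,t})|\le3\tau P_\nu(S_{x,t})+3\Delta .\tag{13}$$
By continuity, this holds for all $t>0$.

Let $\psi(t)=(r-t^2)e^{-t^2/2}$. Given $\theta$, the residual $y-Ax$ has law $N(0,(1+|\theta-x|^2)I_r)$. Therefore,
$$\mathbb E\,\psi(|y-Ax|)=K(\theta-x),\qquad\mathbb P(|y-Ax|\le t)\le Ct^rU(\theta-x),$$
where
$$K(x)=r(2+|x|^2)^{-(r+2)/2},\qquad U(x)=(1+|x|)^{-r}.$$
Since $\psi(s)=-\int_0^\infty\psi'(t)\mathbf 1\{s\le t\}\,dt$, we can integrate (13) against $|\psi'|$. Because $K$ is positive, we obtain
$$c\,\mu(\{\theta_*\})\le(K*\mu)(\theta_*)\le(K*\nu)(\theta_*)+C\tau\,(U*\nu)(\theta_*)+C\Delta .\tag{14}$$

**Step 3: Bounding the right side.** Now $p\ge r+1$. Let $\alpha=2/(r+1)\le1$ and $\nu_j=\nu(B(\theta_*,2^j))$ for $j\ge0$. Lemma 3 gives $\mathbb E\nu_j^\alpha\le C4^jg$. In particular, $g>0$, and we may assume that $g\le1$. For every $\rho\ge1$,
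$$(K*\nu)(\theta_*)\le C\sum_{j\ge0}2^{-j(r+2)}\nu_j,\qquad(U*\nu)(\theta_*)\le C\rho^{-r}+C\sum_{1\le2^j\le\rho}2^{-jr}\nu_j .\tag{15}$$

Take $\rho=g^{-1/2}$. The map $t\mapsto t^\alpha$ is subadditive, $(r+2)\alpha=2+\alpha$, and $r\alpha=2-\alpha$. Hence
$$\mathbb E\big[(K*\nu)(\theta_*)^\alpha\big]\le Cg,\qquad\mathbb E\big[(U*\nu)(\theta_*)^\alpha\big]\le C(\rho^{-r\alpha}+\rho^\alpha g)\le Cg^{r\alpha/2}.$$

Apply Markov's inequality to the three terms on the right of (14), each with failure probability $2^{-d-3}$. With positive probability, all three bounds hold together with the event in (12). Thus, for a constant $C_2$ and every $\tau\in(0,1]$,
$$\frac1k\le C_2\Big(g^{(r+1)/2}+\tau g^{r/2}+\frac{\log n}{\tau n}\Big).$$

Take $\tau=2C_2k(\log n)/n$, which is at most one when $n\ge Ck\log k$. We conclude that
$$g\ge c\min\big\{k^{-2/(r+1)},\ (n/(k^2\log n))^{2/r}\big\}.$$
If $n\le k^3$, then $\log n\le3\log k$. If $n>k^3$, then the first term is the minimum. The proposition follows in both cases. □

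### B.8. Proof of Proposition 5

For $m<d$, part (b) follows from Proposition 1, since $r+1\le d_c$. For $m\ge d$, take $p=d_c$ in (2) and (3). Since $r-p=m-d$, this gives the remaining upper bounds.

Now let $m=d$, so that $p=r=d_c$. We first prove the following analogue of Lemma 3, for finitely supported $\nu$ and $\rho\ge1$:
$$\int\nu(B(x,\rho))^{1/r}\,d\nu(x)\le C\rho\,\mathcal J(\nu).\tag{16}$$

Let $O$ be a uniform orthogonal matrix. Given $O$, let $f$ be the density of $Z=O\theta+\zeta+\rho\zeta'$. Here $\theta\sim\nu$, the vector $\zeta$ is standard normal, and $\zeta'$ has independent coordinates with characteristic function $(1-|t|)_+$. The density of $\zeta+\rho\zeta'$ is at least $c\rho^{-r}$ on $B(0,2\rho)$. As in Appendix B.6, the left side of (16) is therefore at most $C\rho\,\mathbb Ef(Z)^{1/r}$.

By the chain rule, the arithmetic–geometric mean inequality, and Plancherel's identity,
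$$\mathbb Ef(Z)^{1/r}\le\frac1r\sum_{j=1}^r\mathbb Ef(Z_j\mid Z_{<j})\le C\sum_{j=1}^r\int_0^1\mathbb E\Big|\mathbb E\big[e^{\mathrm is(O\theta)_j}\mid O,Z_{<j}\big]\Big|^2ds .\tag{17}$$

After a rotation of $y$, we may write $y=SO\theta+\xi$. Here $S$ is diagonal, is independent of $O$, and lists the singular values of $A$ in random order. Fix $O$ and $S$, and suppose that $S_{jj}=s$ while the other diagonal entries exceed $2$. Then $Z_{<j}$ can be generated from the coordinates $y_{-j}$ other than $j$ by rescaling and adding independent noise. Moreover,
$$\mathbb E[e^{\mathrm iy_j}\mid y_{-j}]=e^{-1/2}\,\mathbb E[e^{\mathrm is(O\theta)_j}\mid y_{-j}].$$
Integration by parts and the Cauchy–Schwarz inequality bound the mean squared modulus of the left side by $J(y)$. Hence, for this $O$, the integrand in (17) is at most $eJ(y)$.

The singular values have joint density proportional to $e^{-\sum_ls_l^2/2}\prod_{l<l'}|s_l^2-s_{l'}^2|$. Integrating the other values over $(2,\infty)$ leaves a function of $s$ that is bounded below by a positive constant on $(0,1)$. Thus (17) is at most $C\mathcal J(\nu)$, which proves (16).

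Finally, use (14) with $\tau=1$ and $K\le CU$, and use (15) with $\rho=k^2$. By (16) and subadditivity,
$$\mathbb E\Big(\sum_{1\le2^j\le k^2}2^{-jr}\nu_j\Big)^{1/r}\le Cg\log k .$$
Markov's inequality and (12) now give
$$\frac1k\le C\Big((g\log k)^r+k^{-2}+\frac{\log n}n\Big).$$
For large $k$ and $n\ge Ck\log k$, the last two terms can be absorbed into the left side. Hence $g\ge ck^{-1/r}/\log k$, and Lemma 1(a) completes the proof. □
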